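\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathrm E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\newpar}{\medskip\noindent}

\begin{document}
\title{The price of categorization in the assessment of\\ mechanistic interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Summary}\end{center}

\noindent{\small
Berzuini and Dawid test for coaction between two causal factors by
dichotomizing them. We determine how much evidence can escape every test that
groups each factor into $k$ categories. We assume deep determinism and their
other core conditions, and count coaction within any stratum of factor levels.
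Evidence is measured by the largest ratio by which the full table of risks
violates a linear inequality valid in the absence of coaction. Among tables in
which no grouping reveals coaction, the supremum of this ratio is $1$ when both
factors are assumed monotonic, and exactly $k/(k-1)$ when one is. When neither
is, the answer depends on whether the exclusive-or pattern counts as coaction.
If it does, the supremum is exactly $2$ for every $k$, a guarantee already
achieved by the excess risk test of Berzuini and Dawid, applied in all strata and
under all recodings. If it does not, the supremum for $n$-level factors has order
$\log n$ for each fixed $k$. The underlying construction gives metrics on at most
$n$ points whose $k$-point subsets embed isometrically in $\ell_1$, while the
whole space needs distortion $\Omega(\log n/\log k)$. This removes a
$\log\log n$ term from a bound of Charikar, Makarychev and Makarychev, and is
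optimal for fixed $k$.}

\section{Introduction}

Let $Y$ be a binary response, and let $A$ and $B$ be two of its causes. Following
Berzuini and Dawid \cite{BD}, assume {\em deep determinism}: there is a context
variable $V$, usually unobserved, such that
\[
  Y=f(A,B,V).
\]
To learn whether $A$ and $B$ act through a common mechanism, those authors split
the range of each factor in two, compute the four risks $R_{ij}$ of the event
$Y=1$, and look for {\em excess risk}:
\begin{equation}\label{excess}
  R_{11}>R_{10}+R_{01}.
\end{equation}
Under assumptions that include monotonicity of both effects, they show that
\eqref{excess} implies coaction.

When \eqref{excess} fails, the investigator could move the cut points, restrict
to a stratum, change the inequality, or use quintiles instead of halves. We ask
how far such refinements can go. Suppose that every grouping of the two factors
into $k$ categories produces risks that a population without coaction would
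reproduce exactly. How strong can the evidence in the ungrouped risks still be?

We measure evidence by a ratio that extends $R_{11}/(R_{10}+R_{01})$ to all valid
linear tests, and call its supremum over such risk tables the {\em price} of $k$
categories. A price of $1$ means that nothing can be missed. For each fixed
$k\ge2$ the prices are as follows.
\begin{center}
\begin{tabular}{lc}
  Factors assumed monotonic & Price\\ \hline
  both & $1$\\
  one & $k/(k-1)$\\
  neither; exclusive-or counts as coaction & $2$\\
  neither; exclusive-or does not count & $\Theta(\log n)$, for $n$ levels
\end{tabular}
\end{center}
The first line is an elementary fact about superadditivity. The other three are
our contribution. In the third, the bound of $2$ is guaranteed by \eqref{excess}
alone, applied in all strata and under all recodings. Hence no fixed number of
categories improves on the worst case of the original test. In the fourth, the
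risks can prove that almost all cases arise in coacting contexts, while no
grouping into $k$ categories proves that any do.

Sections~\ref{s:coaction}--\ref{s:price} set out the hypotheses and the measure
of evidence. Section~\ref{s:signs} contains the main construction, and
Section~\ref{s:main} the main theorem. Earlier work is discussed in
Section~\ref{s:previous}, and Section~\ref{s:example} gives a small numerical
illustration.

\section{Coaction within strata}\label{s:coaction}

The factors take values in finite sets $\mathcal A$ and $\mathcal B$, each value
having positive probability. Continuous factors are considered in Remark~2 below.
We assume the core conditions of \cite{BD} and fix a value of the observed
covariates. Then $A$, $B$ and $V$ are mutually independent, and the {\em risk
table} satisfies
\[
  r(a,b):=P(Y=1\mid A=a,B=b)=\E f(a,b,V).
\]
A {\em pattern} is a function $\mathcal A\times\mathcal B\to\{0,1\}$, such as
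$f(\cdot,\cdot,v)$, with rows indexed by $a$ and columns by $b$. A {\em
population} is a probability distribution on patterns.

In \cite{BD}, $A$ {\em interferes} with $B$ in a context if its pattern has a
non-constant row and a row of zeros. Interference of $B$ with $A$ is defined
likewise by columns. Remark~2 of that paper allows the analysis to be confined to
a stratum of factor values. We build this freedom into the definition.

\begin{definition}[Coaction]\label{d:coaction}
A pattern shows {\em coaction} if one factor interferes with the other in its
restriction to some stratum
$\mathcal A'\times\mathcal B'\subseteq\mathcal A\times\mathcal B$.
\end{definition}

Equivalently, some $2\times2$ subtable contains exactly one $1$. Indeed, a
non-constant row and a zero row supply such a subtable, and within such a
subtable each factor interferes with the other.

\newpar{\bf Example (Exclusive-or):} For binary factors, the patterns
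$\ind\{a\ne b\}$ and $\ind\{a=b\}$ have no zero row or column, so they show no
interference according to the definition. They are nevertheless listed as
coacting in the binary example of \cite{BD}, and they involve a sufficient cause
interaction in the sense of \cite{VR}. We therefore treat both conventions.

\newpar Let $\N_*$ be the class of patterns $\ind\{g(a)\ne h(b)\}$, where $g$ and
$h$ take values in an arbitrary set of labels. Let $\N_0$ be the class of
patterns $g(a)\vee h(b)$, where $g$ and $h$ are binary.

\begin{lemma}\label{l:patterns}
A pattern is free of coaction if and only if it belongs to $\N_*$. It is free of
both coaction and exclusive-or subtables if and only if it belongs to $\N_0$.
\end{lemma}

\begin{proof}
Regard the zero cells as the edges of a bipartite graph on the disjoint union of
$\mathcal A$ and $\mathcal B$. Absence of coaction says that the ends of every
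three-edge path are adjacent, that is, every component with an edge is complete
bipartite. Labelling levels by their components shows that this is equivalent to
membership of $\N_*$. For such a pattern, an exclusive-or subtable exists exactly
when two components have edges. Its absence therefore says that the zero cells
form a product set, which is membership of $\N_0$.
\end{proof}

\section{Monotonicity}\label{s:mono}

A factor is {\em monotonic} if $f$ is non-decreasing in it, in every context and
at every level of the other factor. We take the ordering as given, and code the
levels of a monotonic factor as $0,1,2,\ldots$. A single monotonic factor rules
out exclusive-or, so the two conventions then agree. By Lemma~\ref{l:patterns},
the coaction-free patterns form the class
\[
  \N_1=\bigl\{\ind\{a\ge s\}\vee h(b)\bigr\}
  \qquad\text{or}\qquad
  \N_2=\bigl\{\ind\{a\ge s\}\vee\ind\{b\ge t\}\bigr\},
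\]
according as $A$ alone or both factors are assumed monotonic. A threshold may
exceed the top level. Thus $\N_2\subseteq\N_1\subseteq\N_0\subseteq\N_*$, and
each class contains the zero pattern.

\begin{definition}[Null table]
Let $\N$ be one of these four classes. A risk table is {\em $\N$-null} if it is a
convex combination of patterns in $\N$.
\end{definition}

The risks establish coaction, under the corresponding assumptions, precisely when
the table is not null. We write
\[
  r_A(a)=\min_b r(a,b),\qquad r_B(b)=\min_a r(a,b).
\]

\begin{lemma}\label{l:one}
Let $\mathcal A=\{0,\ldots,d\}$. A risk table is $\N_1$-null if and only if it is
non-decreasing in $a$ and
\begin{equation}\label{chain}
  \sum_{a=1}^d\max_b\{r(a,b)-r(a-1,b)\}\le r_A(d).
\end{equation}
\end{lemma}

\begin{proof}
In a population on $\N_1$ with random threshold $s$, the $a$th summand is at most
$P(s=a)$, and $P(s\le d)\le r_A(d)$. This proves necessity.

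Conversely, put $\Delta_a(b)=r(a,b)-r(a-1,b)$ for $1\le a\le d$, and
$\Delta_{d+1}(b)=1-r(d,b)$. By \eqref{chain}, the numbers $p_a=\max_b\Delta_a(b)$
have sum at most $1$. Let $s=a$ with probability $p_a$, and $s=0$ with the
remaining probability. Given $s=a\ge1$, let $h(b)=0$ with probability
$\Delta_a(b)/p_a$, independently for each $b$. The resulting pattern vanishes at
$(a,b)$ with probability $\sum_{s>a}\Delta_s(b)=1-r(a,b)$.
\end{proof}

\section{Categorization and its price}\label{s:price}

A {\em $k$-categorization} consists of at most $k$ disjoint non-empty sets
$\alpha_i\subseteq\mathcal A$ and at most $k$ disjoint non-empty sets
$\beta_j\subseteq\mathcal B$. They need not be exhaustive. For a monotonic
factor, each category must lie wholly below the next. The categorized risks are
$R_{ij}=P(Y=1\mid A\in\alpha_i,B\in\beta_j)$.

\begin{definition}[Silence]
A table is {\em $k$-silent} for $\N$ if each of its subtables with at most $k$
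rows and at most $k$ columns is $\N$-null.
\end{definition}

\begin{lemma}\label{l:silent}
A table is $k$-silent if and only if $(R_{ij})$ is null for every
$k$-categorization.
\end{lemma}

\begin{proof}
Subtables are categorizations by single levels, which gives one direction. For
the other, draw independent representatives $A_i$ and $B_j$ from the laws of $A$
given $\alpha_i$ and of $B$ given $\beta_j$. Since $A$ and $B$ are independent,
$R_{ij}=\E\,r(A_i,B_j)$. Hence $(R_{ij})$ is an average of null tables.
\end{proof}

A null pattern on categories extends to a null pattern on levels that is constant
within categories. So, for a $k$-silent table, the data from any given
$k$-categorization have exactly the law they would have in some population
without coaction. A valid test based on those data has power no greater than its
significance level, at every sample size.

\begin{definition}[Strength and price]
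The {\em strength} $\Gamma(r)$ of a table against $\N$ is the least $\Gamma\ge1$
for which some $\N$-null table $r_0$ satisfies
\begin{equation}\label{box}
  r/\Gamma\le r_0\le r\qquad\text{in every cell},
\end{equation}
and is infinite if there is none. The {\em price} $\Pi_k(n;\N)$ is the supremum of
$\Gamma(r)$ over $k$-silent tables with at most $n$ levels of each factor.
\end{definition}

Thus $\Gamma(r)=1$ exactly when $r$ is null. In general, $\Gamma(r)$ is the
factor by which bias must be allowed to inflate individual risks before coaction
can be explained away. It also describes the best linear test. Call
\begin{equation}\label{linear}
  \sum_{a,b}w^+(a,b)\,r(a,b)\le w_0+\sum_{a,b}w^-(a,b)\,r(a,b)
\end{equation}
a {\em valid inequality} if $w^+,w^-,w_0\ge0$ and every null table satisfies it.

\begin{lemma}\label{l:dual}
For $\Gamma\ge1$, we have $\Gamma(r)>\Gamma$ if and only if, for some valid
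inequality, the left side at $r$ exceeds $\Gamma$ times the right side.
\end{lemma}

\begin{proof}
If \eqref{box} holds for a null $r_0$, then
$\sum w^+r/\Gamma\le\sum w^+r_0\le w_0+\sum w^-r$. Otherwise the box \eqref{box}
is strictly separated from the polytope of null tables: for some $w$ and $w_0$ we
have $\sum wr_0\le w_0$ on the polytope and $\sum wr_0>w_0$ on the box. The zero
table gives $w_0\ge0$. Split $w$ into its positive and negative parts and
minimize over the box to get $\sum w^+r/\Gamma-\sum w^-r>w_0$.
\end{proof}

By the averaging argument of Lemma~\ref{l:silent}, the excess risk criterion
\eqref{excess} fails for all dichotomizations, strata and recodings exactly when
\begin{equation}\label{noexcess}
  r(a,b)\le r(a,b')+r(a',b)\qquad\text{for all }a,a',b,b'.
\end{equation}
Every pattern in $\N_0$ satisfies \eqref{noexcess}, and therefore so does every
table that is $2$-silent for $\N_0$.

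\begin{lemma}\label{l:two}
Let $r$ satisfy \eqref{noexcess} and be non-decreasing in each factor that is
assumed monotonic. Then $\Gamma(r)\le2$ against the corresponding class $\N_0$,
$\N_1$ or $\N_2$.
\end{lemma}

\begin{proof}
Put $r_0(a,b)=\max\{r_A(a),r_B(b)\}$. Then $r_0\le r\le r_A+r_B\le2r_0$. With $U$
uniform on $(0,1)$, $r_0$ is the mean of the pattern
$\ind\{U\le r_A(a)\}\vee\ind\{U\le r_B(b)\}$, which belongs to the required
class.
\end{proof}

\section{Correlations that are realizable on small sets}\label{s:signs}

To obtain lower bounds without monotonicity, we shall identify factor levels with
the vertices of a graph. Here we construct a function of pairs of vertices that
is close to $1$ for neighbours and vanishes for distant pairs, and that on every
small set is {\em exactly} the correlation matrix of random signs. Logarithms are
natural unless a base is shown.

Let $m\ge4$ and $\nu\ge1$ be integers, and let $G$ be a finite connected graph
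with no cycle of fewer than $8\nu$ edges. Put
\[
  L=15\log m,\qquad M=m^4,\qquad \mu=L/\nu.
\]
Give each edge length $\mu$, and let $D$ be the resulting distance. Let $\chi$
equal $1$ on $[0,L]$ and $0$ on $[L+1,\infty)$, with
$\chi(L+t)=1-10t^3+15t^4-6t^5$ for $0\le t\le1$. Then $\chi$ is twice
continuously differentiable, $0\le\chi\le1$ and $|\chi'|,|\chi''|\le6$. Define
\begin{equation}\label{kernel}
  K(u,v)=\chi(t)\Bigl\{\Bigl(1-\frac1M\Bigr)e^{-t}+\frac1M e^{-Mt}\Bigr\},
  \qquad t=D(u,v).
\end{equation}
Using $1-e^{-x}\le x$ when $t\le L$, and $L>1$ otherwise, we have
\begin{equation}\label{near}
  0\le K(u,v)\le1,\qquad 1-K(u,v)\le2D(u,v).
\end{equation}

\begin{theorem}\label{t:signs}
For every set $S$ of at most $m$ vertices there are random variables
$X_u\in\{-1,1\}$, $u\in S$, with $\E X_u=0$ and $\E X_uX_v=K(u,v)$ for all
$u,v\in S$.
\end{theorem}

\begin{proof}
We group $S$ into small, well separated trees. The first exponential in
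\eqref{kernel} is realized exactly within these trees, and with a small smooth
error between them. The second provides a component in which the trees are
independent, and we reweight that component to cancel the error.

By the assumption on cycles, every ball of radius $3L$, that is $3\nu$ edges,
induces a tree. In particular, a simple path of length at most $3L$ is the unique
shortest path, or {\em geodesic}, between its ends.

\newpar{\em Step 1: clusters.} Begin with the points of $S$ as one-vertex trees.
While two of the current trees are at distance less than $1/m$, join a closest
pair by a shortest path. The interior of this path meets no current tree, since
the pair is closest. After at most $m-1$ steps we have disjoint trees
$T_1,T_2,\ldots$, called {\em clusters}, which cover $S$, have all their leaves
in $S$, have total length less than $1$, and satisfy
\[
  D_{ij}:=D(T_i,T_j)\ge1/m\qquad(i\ne j).
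\]
Call $T_i$ and $T_j$ {\em linked} if $D_{ij}\le L+1$. In that case choose a
shortest path between them, the {\em bridge}, with ends $x_{ij}\in T_i$ and
$x_{ji}\in T_j$. For $u\in T_i$ and $v\in T_j$, the route through $T_i$, the
bridge and $T_j$ is a simple path of length less than $L+2$. It is therefore the
geodesic, and
\[
  D(u,v)=D_{ij}+z(u,v),\qquad z(u,v):=D(u,x_{ij})+D(x_{ji},v).
\]

\newpar{\em Step 2: a first law.} Let $H$ be the union of $S$ and all geodesics
of length at most $L+2$ between points of $S$. It contains every cluster and
every bridge. Declare each edge of $H$ {\em open} with probability $e^{-\mu}$,
independently. Let $\mathcal E$ be the event that some point of $S$ starts a
simple path in $H$ of length $L$, each edge of which is open or belongs to a
cluster. This event depends only on edges outside the clusters.

Fix $u\in S$. A simple path of length $L$ from $u$ is determined by its other
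end, which is at distance $L$ from $u$. If one of the geodesics forming $H$
contains such a vertex, it lies in the ball of radius $3L$ about $u$. That ball
is a tree, so the geodesic contains at most two such vertices. Hence at most
$2\binom m2\le m^2$ simple paths of length $L$ in $H$ start at $u$. Each has
length more than $L-1$ outside the clusters, and so
\begin{equation}\label{bad}
  P(\mathcal E)\le m^3e^{1-L}.
\end{equation}

If $\mathcal E$ fails, give independent fair signs to the open components of $H$.
If $\mathcal E$ occurs, give them instead to the open components of the forest
$\bigcup_iT_i$. Each point of $S$ receives the sign of its component. The
correlation $K_1(u,v)$ of these signs is the probability that $u$ and $v$ share a
component. When $\mathcal E$ fails, every open simple path from $S$ has length
less than $L$ and is a geodesic. Consequently, for $u\in S\cap T_i$ and
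$v\in S\cap T_j$,
\[
  K_1(u,v)=\begin{cases}
    e^{-D(u,v)},& i=j,\\
    p_{ij}\,e^{-z(u,v)},& i\ne j\text{, linked},\\
    0,& i\ne j\text{, not linked},
  \end{cases}
\]
where $p_{ij}$ is the probability that the bridge is open and $\mathcal E$ fails.
The middle line uses the fact that this last event is independent of the edges of
$T_i\cup T_j$. Note that $|e^{-D_{ij}}-p_{ij}|\le P(\mathcal E)$.

\newpar{\em Step 3: the remainder.} Put $K_2=MK-(M-1)K_1$. It suffices to find
random signs on $S$ with second moments $K_2$. We can then mix the two laws with
weights $1-1/M$ and $1/M$, and multiply all signs by one independent fair sign to
make the means zero.

Within a cluster $K_2=e^{-MD}$, and between unlinked clusters $K_2=0$. Between
linked clusters $K_2(u,v)=\psi_{ij}(z(u,v))$, where, writing $t=D_{ij}+z$,
\[
  \psi_{ij}(z)=\chi(t)e^{-Mt}-(M-1)\{1-\chi(t)\}e^{-t}
     +(M-1)(e^{-D_{ij}}-p_{ij})e^{-z}.
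\]
For $z\ge0$ we have $t\ge1/m$, and the second term vanishes unless $t\ge L$. By
\eqref{bad}, each of $|\psi_{ij}|$, $|\psi_{ij}'|$ and $|\psi_{ij}''|$ is at most
\begin{equation}\label{delta}
  (6+12M+M^2)e^{-M/m}+M(19+em^3)e^{-L}
  \le2m^8e^{-m^3}+4m^{-8}\le\delta:=5m^{-8}.
\end{equation}

\newpar{\em Step 4: cancelling the remainder.} On each cluster, independently,
retain each edge with probability $e^{-M\mu}$ and give the components independent
fair signs. Call the resulting vertex signs $Z_u$. Expectations in this step
refer to this law. Within a cluster, $\E Z_uZ_v=e^{-MD(u,v)}$.

Fix a linked pair $i<j$ and root $T_i$ at $x_{ij}$. Call a vertex of $T_i$ a
{\em node} if it is the root, belongs to $S$, or has degree at least three in
$T_i$. Since the leaves lie in $S$, there are at most $2m$ nodes. For a non-root
node $y$, let $y^-$ be the next node towards the root, and put $\ell_y=D(y,y^-)$
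and $\rho_y=e^{-M\ell_y}$. For the root, put $y^-=y$, $\ell_y=0$ and $\rho_y=0$.
Define
\[
  \xi_y=\frac{Z_y-\rho_yZ_{y^-}}{1-\rho_y^2},\qquad\text{so that}\qquad
  |\xi_y|\le\frac1{1-\rho_y}.
\]
Let $u$ be a node. If $y$ lies on the path from the root to $u$, then
$\E\,\xi_yZ_u=e^{-MD(y,u)}$. Otherwise the path from $y$ to $u$ passes through
$y^-$, and $\E\,\xi_yZ_u=0$. For a function $F$ on the nodes, write
$\nabla_yF=F(y)-\rho_yF(y^-)$. Telescoping along the path from the root to $u$
gives
\begin{equation}\label{telescope}
  \sum_y(\nabla_yF)\,\E\,\xi_yZ_u=F(u).
\end{equation}

Make the same definitions for the nodes $y'$ of $T_j$, rooted at $x_{ji}$. Let
$\Psi(u,v)=\psi_{ij}(z(u,v))$, and set
\[
  W_{ij}=\sum_{y,y'}(\nabla_y\nabla_{y'}\Psi)\,\xi_y\xi_{y'},
\]
the two operators acting on the two arguments of $\Psi$. The clusters are
independent, so two applications of \eqref{telescope} yield
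\begin{equation}\label{match}
  \E\,W_{ij}Z_uZ_v=\Psi(u,v)\qquad(u\in S\cap T_i,\ v\in S\cap T_j).
\end{equation}
Now $\nabla_yF=\{F(y)-F(y^-)\}+(1-\rho_y)F(y^-)$, and $\ell_y\le2(1-\rho_y)$
because $\ell_y<1$. The derivative bounds \eqref{delta} therefore give
\[
  |\nabla_y\nabla_{y'}\Psi|
  \le\delta(\ell_y+1-\rho_y)(\ell_{y'}+1-\rho_{y'})
  \le9\delta(1-\rho_y)(1-\rho_{y'}).
\]
Thus $|W_{ij}|\le36m^2\delta$, and the sum $W$ of the $W_{ij}$ over linked pairs
satisfies $|W|\le18m^4\delta=90m^{-4}<1$.

Reversing all the signs in one cluster preserves the law of $Z$. It negates
$W_{ij}$ if that cluster is $T_i$ or $T_j$. Hence $\E W_{ij}=0$, and
$\E W_{ij}Z_uZ_v=0$ unless one of $u,v$ lies in $T_i$ and the other in $T_j$. So
$1+W$ is a probability density with respect to the law of $Z$. Under the
reweighted law, the second moments on $S$ are $e^{-MD}$ within clusters, zero
between unlinked clusters and, by \eqref{match}, $\Psi$ between linked clusters.
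These are the values of $K_2$.
\end{proof}

\section{The limits of testing coaction by categories}\label{s:main}

We use two published results.

\newpar{\bf Ramanujan graphs} \cite{LPS}. For each prime $q\equiv1\pmod{20}$
there is a connected $6$-regular graph on $q(q^2-1)/2$ vertices, with no cycle of
fewer than $2\log_5q$ edges, for which every eigenvalue of the random walk matrix
other than the simple eigenvalue $1$ has modulus at most $\sqrt5/3<3/4$.

\newpar{\bf Bourgain's theorem} \cite{Bourgain,LLR}. There is an absolute
constant $C_0$ with the following property. For each pseudometric $d$ on $N\ge2$
points there are weights $\lambda_J\ge0$, indexed by subsets $J$, such that
$\rho(x,y)=\sum_J\lambda_J|\ind_J(x)-\ind_J(y)|$ satisfies
$d/(C_0\log N)\le\rho\le d$. Functions of the form $\rho$ are exactly the finite
pseudometrics that embed isometrically in $\ell_1$.

\newpar Let $\mathcal A=\mathcal B$ be the vertex set of one of the above graphs.
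Write $\av r_j$ for the mean of $r(a,b)$ when $a$ is uniform and $b$ is reached
from $a$ by $j$ steps of random walk. Write $\av r_\infty$ for the mean over all
cells. The next lemma supplies the test that will detect what categorization
misses.

\begin{lemma}\label{l:walk}
Every $\N_*$-null table satisfies $\{1-(3/4)^j\}\av r_\infty\le\av r_j$ for all
$j\ge1$.
\end{lemma}

\begin{proof}
Let $F(a,b)=\{x(a)-y(b)\}^2$, for real functions $x$ and $y$. Then
$\av F_\infty-\av F_j$ is twice the covariance of $x(a)$ and $y(b)$ at the ends
of the walk. By the eigenvalue bound this is at most
$(3/4)^j(\operatorname{var}x+\operatorname{var}y)\le(3/4)^j\av F_\infty$. The
lemma follows by linearity, since
$\ind\{g(a)\ne h(b)\}=\frac12\sum_l[\ind\{g(a)=l\}-\ind\{h(b)=l\}]^2$.
\end{proof}

\begin{theorem}\label{t:main}
Let $k,n\ge2$.
\begin{enumerate}
\item[(a)] With both factors monotonic, $\Pi_k(n;\N_2)=1$.
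\item[(b)] With one factor monotonic,
\[
  \Bigl(1-\frac1n\Bigr)\frac k{k-1}\le\Pi_k(n;\N_1)\le\frac k{k-1}.
\]
\item[(c)] Without monotonicity, and counting exclusive-or as coaction,
$\Pi_k(n;\N_0)\le2$. Moreover $\Pi_k(n;\N_0)\to2$ as $n\to\infty$, for fixed $k$
and more generally whenever $\log k=o(\log n)$.
\item[(d)] Without monotonicity, and with coaction as in
Definition~\ref{d:coaction}, there are absolute constants $c,C>0$ such that
\[
  c\,\frac{\log n}{\log k}\le\Pi_k(n;\N_*)\le C\log n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Part (a).} Let $r$ be $2$-silent. Put $\bar r=1-r$, and extend $\bar r$ by
zero one step beyond the top level of each factor. For $s,t\ge1$, the numbers
\[
  \bar r(s-1,t-1)-\bar r(s,t-1)-\bar r(s-1,t)+\bar r(s,t)
\]
are non-negative, because each involves at most two rows and two columns and is
non-negative for patterns in $\N_2$. Their sum is $\bar r(0,0)$. Use them as the
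probabilities of the thresholds $(s,t)$, with the remaining mass at $(0,0)$. Then
$P(s>a,t>b)=\bar r(a,b)$, so $r$ is null.

\newpar{\em Part (b), lower bound.} On $\{0,\ldots,n-1\}^2$ take
\begin{equation}\label{stair}
  r(a,b)=\theta\Bigl(1+\frac{\ind\{a+b\ge n\}}{k-1}\Bigr),
  \qquad0<\theta\le\tfrac12.
\end{equation}
In a subtable with at most $k$ rows, the left side of \eqref{chain} is at most
$\theta$ and the right side is at least $\theta$. So $r$ is $k$-silent. On the
other hand, \eqref{chain} shows that
\begin{equation}\label{stairtest}
  \sum_{a=1}^{n-1}r(a,n-a)\le r(n-1,0)+\sum_{a=1}^{n-1}r(a-1,n-a)
\end{equation}
is a valid inequality. At \eqref{stair} its two sides are $(n-1)\theta k/(k-1)$
and $n\theta$. Apply Lemma~\ref{l:dual}.

\newpar{\em Part (b), upper bound.} Let $r$ be $k$-silent, with rows
$0,\ldots,d$. Both $r$ and $r_A$ are non-decreasing in $a$. Put $\gamma=(k-1)/k$,
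and give the interval $(a',a]$, where $a'<a$, the weight
\[
  \omega(a',a)=\max_b\{\gamma r(a,b)-r(a',b)\}.
\]
Let $Q(a)$ be the greatest total weight of a family, possibly empty, of disjoint
intervals contained in $(0,a]$. Then $Q(0)=0$, $Q$ is non-decreasing, and
\begin{equation}\label{Qstep}
  Q(a)-Q(a')\ge\omega(a',a).
\end{equation}

We claim that $Q(a)\le r_A(a)$, and use induction on $a$. This is clear if
$Q(a)=0$. Otherwise take an optimal family $(a_i',a_i]$, $i=1,\ldots,t$, in
increasing order, with weights $\omega_i>0$ attained at columns $b_i$. Put
$Q_i=\omega_1+\cdots+\omega_i$ and $\Delta_i=r(a_i,b_i)-r(a_i',b_i)$. Since
$a_i'<a$, the induction hypothesis gives $Q_{i-1}\le Q(a_i')\le r_A(a_i')$. Hence
\begin{equation}\label{weight}
  \omega_i=\gamma\Delta_i-\frac{r(a_i',b_i)}k\le\gamma\Delta_i-\frac{Q_{i-1}}k.
\end{equation}
Let $s=\max(0,t-k+1)$. Consider the subtable with rows
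$a_{s+1}',a_{s+1},a_{s+2},\ldots,a_t$, and with columns $b_{s+1},\ldots,b_t$
together with one minimizing $r(a_t,\cdot)$. It has at most $k$ rows and $k$
columns, so it is null. Lemma~\ref{l:one} and monotonicity give
\[
  \Delta_{s+1}+\cdots+\Delta_t\le r_A(a_t)\le r_A(a).
\]
If $s=0$, this and \eqref{weight} prove the claim. If $s>0$, sum \eqref{weight}
over the $k-1$ indices $i>s$. Using $Q_{i-1}\ge Q_s$, and then
$Q_s\le r_A(a_{s+1}')\le r_A(a)$, we obtain
\[
  Q(a)=Q_t\le Q_s+\gamma r_A(a)-\frac{k-1}kQ_s
  =\gamma r_A(a)+\frac{Q_s}k\le r_A(a).
\]

With the claim established, define
\[
  r_0(a,b)=\min_{a'\le a}\{r(a',b)+Q(a)-Q(a')\}.
\]
Taking $a'=a$ gives $r_0\le r$, and \eqref{Qstep} gives $r_0\ge\gamma r$. For
$a\ge1$,
\[
  r_0(a,b)=\min\{r(a,b),\ r_0(a-1,b)+Q(a)-Q(a-1)\},
\]
so $0\le r_0(a,b)-r_0(a-1,b)\le Q(a)-Q(a-1)$. The left side of \eqref{chain} for
$r_0$ is therefore at most $Q(d)$. The claim gives $r_0(d,b)\ge Q(d)$ for every
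$b$. Hence $r_0$ is null, and $\Gamma(r)\le1/\gamma$.

\newpar{\em Parts (c) and (d), upper bounds.} For (c), use Lemma~\ref{l:two}. For
(d), let $r$ be $2$-silent. A pattern in $\N_*$ has no $2\times2$ subtable with
exactly one $1$, so
\[
  r(a,b)\le r(a,b')+r(a',b')+r(a',b).
\]
Give the edge $ab$ of the complete bipartite graph on $\mathcal A$ and
$\mathcal B$ the length $r(a,b)$. The displayed inequality lets us replace any
three consecutive edges of a path by one, without increasing its length. The
shortest-path pseudometric thus agrees with $r$ on $\mathcal A\times\mathcal B$.
Take $\lambda_J$ and $\rho$ from Bourgain's theorem. Select each set $J$
independently with probability $1-e^{-\lambda_J}$, and label each level by the
collection of selected sets containing it. This gives a random pattern in $\N_*$
with mean $r_0=1-e^{-\rho}$. Since $\rho\le r\le1$ in every cell, we have
$r/(2C_0\log2n)\le\rho/2\le r_0\le r$.

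\newpar{\em Parts (c) and (d), lower bounds.} Prices are at least $1$, so by
decreasing $c$ we may assume that $n$ is large. By the prime number theorem for
arithmetic progressions, there is a prime $q\equiv1\pmod{20}$ between
$n^{1/3}/2$ and $n^{1/3}$. Its Ramanujan graph has at most $n$ vertices. Apply
Section~\ref{s:signs} to this graph, with $m=2k$ and
$\nu=\lfloor\frac14\log_5q\rfloor$. Then
\begin{equation}\label{mu}
  \mu=\frac{15\log2k}{\nu}=O\Bigl(\frac{\log k}{\log n}\Bigr).
\end{equation}
The kernel $K(a,b)$ vanishes when $a$ and $b$ are more than $2\nu$ edges apart.
Balls of radius $3\nu$ edges are trees, and so contain at least $5^\nu$ times as
many vertices as balls of radius $2\nu$ edges. Hence $K$ is non-zero on a
fraction at most $5^{-\nu}$ of the cells.

For (d), take
\begin{equation}\label{hard}
  r(a,b)=\tfrac12\{1-K(a,b)\}.
\end{equation}
Given at most $k$ rows and $k$ columns, apply Theorem~\ref{t:signs} to their
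union. The pattern $\ind\{X_a\ne X_b\}$ belongs to $\N_*$ and has mean $r$, so
$r$ is $k$-silent. We have $\av r_1\le\mu$ by \eqref{near}, whereas
$\av r_\infty\ge(1-5^{-\nu})/2\ge2/5$. By Lemma~\ref{l:walk}, every null table
$r_0\le r$ satisfies
\begin{equation}\label{share}
  \av{r_0}_\infty\le4\av{r_0}_1\le4\mu\le10\mu\av r_\infty.
\end{equation}
Thus $\Gamma(r)\ge1/(10\mu)$, and \eqref{mu} completes part (d).

For (c), fix $j\ge1$ and take instead
\[
  r(a,b)=2^{-j}\Bigl[2-\Bigl\{\frac{1+K(a,b)}2\Bigr\}^j\Bigr].
\]
Given at most $k$ rows and $k$ columns, draw $j$ independent copies of the signs
on their union. Let $g(u)=1$ if all $j$ signs at $u$ are positive, and $g(u)=0$
otherwise. Then $\E g(u)=2^{-j}$ and $\E g(a)g(b)=[\{1+K(a,b)\}/4]^j$. The pattern
$g(a)\vee g(b)$ therefore has mean $r$, so $r$ is $k$-silent for $\N_0$.

The ends of a $j$-step walk satisfy $(1-K)/2\le j\mu$. With Bernoulli's
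inequality and the bound on the support of $K$, this gives
\[
  \av r_j\le2^{-j}(1+j^2\mu),\qquad
  \av r_\infty\ge2^{-j}(2-2^{-j}-5^{-\nu}).
\]
Since $\N_0\subseteq\N_*$, Lemmas~\ref{l:dual} and~\ref{l:walk} yield
\[
  \Gamma(r)\ge\frac{\{1-(3/4)^j\}(2-2^{-j}-5^{-\nu})}{1+j^2\mu}.
\]
If $n\to\infty$ with $\log k=o(\log n)$, then $\nu\to\infty$ and $\mu\to0$. Letting
$j\to\infty$ afterwards proves (c).
\end{proof}

The first corollary says exactly how far the excess risk test is from the best
test on the full table.

\begin{corollary}\label{c:excess}
For each of $\N_0$, $\N_1$ and $\N_2$, consider the finite risk tables that have
the corresponding monotonicity and satisfy \eqref{noexcess}. The supremum of
their strengths is $2$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{l:two}. For $\N_0$ the lower bound is
Theorem~\ref{t:main}(c). For $\N_1$ and $\N_2$, use \eqref{stair} with $k=2$. That
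table is non-decreasing in both factors and satisfies \eqref{noexcess}, and
\eqref{stairtest} is valid for both classes.
\end{proof}

\begin{corollary}\label{c:cases}
For all large $n$ and all $k\ge2$, there is a risk table for independent uniform
factors, each with at most $n$ levels, with the following properties. Every
$k$-categorization is reproduced exactly by a population without coaction,
monotonicity not being assumed. Yet in every population with this risk table,
\[
  P\{f(\cdot,\cdot,V)\text{ shows coaction}\mid Y=1\}
  \ge1-O\Bigl(\frac{\log k}{\log n}\Bigr).
\]
\end{corollary}

\begin{proof}
Use \eqref{hard} and Lemma~\ref{l:silent}. In a population with this table,
replace every coacting pattern by the zero pattern. The resulting table $r_0$ is
null and is at most $r$. The proportion of cases that arise in non-coacting
contexts is $\av{r_0}_\infty/\av r_\infty$, which is at most $10\mu$ by
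\eqref{share}.
\end{proof}

\begin{corollary}\label{c:metric}
For all large $n$ and all $k\ge2$, there is a metric on at most $n$ points such
that every subset of at most $2k$ points embeds isometrically in $\ell_1$, while
every embedding of the whole space in $\ell_1$ has distortion
$\Omega(\log n/\log k)$.
\end{corollary}

\begin{proof}
On any $2k$ vertices, \eqref{hard} equals $\frac12\E|X_a-X_b|$, which is an
$\ell_1$ distance. It is positive for $a\ne b$, so $r$ is a metric. Any $\ell_1$
metric $r_0$ is a non-negative combination of patterns $|\ind_J(a)-\ind_J(b)|$,
which lie in $\N_*$. It therefore obeys the inequality of Lemma~\ref{l:walk}. If
$r/\Gamma\le r_0\le r$, then \eqref{share} applies and gives
$\Gamma\ge1/(10\mu)$.
\end{proof}

\newpar{\bf Remark 1:} The lower bounds persist for arbitrarily rare outcomes.
Multiplying a table by $\theta\in(0,1]$ preserves silence, by mixing with the
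zero pattern, and the inequalities used to detect coaction are homogeneous. For
the same reason, those inequalities need only relative risks.

\newpar{\bf Remark 2:} The examples also describe continuous factors. Let $A$ and
$B$ be uniform on $[0,1]$, and let each level stand for one of a set of equal
subintervals. The averaging argument of Lemma~\ref{l:silent} applies to
measurable categories, and any stratum with one point from each subinterval
carries the original table. In the setting of part (d), therefore, no finite
bound on the price holds for continuous factors.

\section{Relations with previous work}\label{s:previous}

Empirical conditions for interaction between binary factors were developed by
VanderWeele and Robins \cite{VR} and by VanderWeele and Richardson \cite{VRich}.
A $2\times2$ subtable with exactly one $1$ is the epistatic interaction of
VanderWeele \cite{Vepi}, and the four-term inequality in our proof of part (d) is
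his criterion. Conditions for three-level exposures appear in
\cite{Vepi,Vthree}, and inference under dichotomization is studied by
VanderWeele, Chen and Ahsan \cite{VCA}. Ramsahai \cite{Ramsahai} derives tests
for collections of interdependence patterns by convex analysis. These papers
provide tests. We know of no earlier bound on what all tests with a given number
of categories must miss.

In their later stochastic theory \cite{BDstoch}, Berzuini and Dawid justify
superadditivity for dichotomized monotonic factors. The deterministic case of
their definition there is the stratum notion used here. Part (a) is the converse
statement in the deterministic setting, and amounts to the classical
characterization of bivariate survival functions. Condition \eqref{chain} has the
form of Pearl's instrumental inequality \cite{Pearl}. The complements of the
patterns in $\N_*$ are known elsewhere as blocky matrices \cite{HHH}. Robins,
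VanderWeele and Gill \cite{RVG} observed that agreement between two separately
determined signs cannot produce an epistatic interaction, and used this to prove
Bell's inequality. Our table \eqref{hard} rests on the same observation.

The relation between local and global embeddability in $\ell_1$ was raised by
Arora et al.\ \cite{Arora}. For spaces whose $k$-point subsets embed
isometrically, Charikar, Makarychev and Makarychev \cite{CMM} proved that the
worst distortion is
\[
  \Omega\Bigl(\frac{\log n}{\log k+\log\log n}\Bigr)
  \qquad\text{and}\qquad O\{\log(n/k)\}.
\]
Their work is the closest to Section~\ref{s:signs}. We take from it the idea of
realizing an exponential function of distance on an expander by random deletion
of edges, and then correcting a small error. Lemma~\ref{l:walk} is a standard
expander inequality, of the kind used for distortion bounds in \cite{LLR}.

The new ingredient is the correction in Steps 3 and 4. Correcting with a multiple
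of the equilateral metric requires the error to be small compared with the length
of a single edge, which introduces the $\log\log n$ term. Our error vanishes
within clusters and is smooth between them, so it need only be polynomially small
in $k$, whatever the value of $n$. Corollary~\ref{c:metric} improves the order of
the lower bound of \cite{CMM} when $\log k=o(\log\log n)$, matches it otherwise,
and meets the upper bound for each fixed $k$. Exact local embedding is needed for
our statistical conclusion, since any non-zero discrepancy from the null model
can be detected in a large enough sample.

\section{Illustration: a genotype and a three-level exposure}\label{s:example}

Let $A$ count risk alleles, and suppose that an additional allele never prevents
disease. Let $B$ be an independent exposure, such as alcohol intake, that might
harm some individuals and protect others. Consider the following hypothetical
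risks, in per cent.
\begin{center}
\begin{tabular}{c|ccc}
        & $B=0$ & $B=1$ & $B=2$\\ \hline
  $A=0$ & 1 & 1 & 1\\
  $A=1$ & 1 & 1 & 2\\
  $A=2$ & 1 & 2 & 2
\end{tabular}
\end{center}
This is \eqref{stair} with $n=3$ and $k=2$. The genotype may be coded as dominant
or recessive, the exposure may be split in any way, and any level may be
discarded. Every resulting $2\times2$ table is compatible with the absence of
coaction. But \eqref{stairtest} requires
\[
  r(1,2)+r(2,1)\le r(2,0)+r(0,2)+r(1,1),
\]
and the two sides are $4$ and $3$. Coaction is therefore present, with strength
at least $4/3$. An investigator willing to assume that $B$ is also monotonic
could reach this conclusion by superadditivity. Keeping all three levels makes
that assumption unnecessary.

\section{Discussion}

The value of a finer categorization depends on what is known about monotonicity.
With two monotonic factors, dichotomies within strata suffice. With one, the
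worst-case loss falls steadily, from $2$ for dichotomies to $5/4$ for five
categories. With none, increasing a fixed number of categories changes neither
the constant in part (c) nor the order of growth in part (d).

These results have limits. They concern coaction within strata, and do not
address the direction of interference over the whole range of the factors. They
describe what the true risks identify, and do not give the sample size needed to
exploit a full table. They cover conclusions drawn from any one categorization,
but not analyses that combine numerical risks from many categorizations, which
can amount to using the full table. The examples for parts (c) and (d) are worst
cases with very many levels, and we have not optimized their constants. Finally,
part (d) determines the order of the price for fixed $k$; we have not determined
its exact dependence on a growing $k$.

\end{document}
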